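# LOCAL LINEAR REGRESSION WITH NORMAL REGRESSORS AND A GAUSSIAN KERNEL: A SHARP LOWER BOUND OVER ALL BANDWIDTH MATRICES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Li and Racine (2004) studied cross-validated local linear regression for compactly supported designs, and illustrated it with normal regressors and a Gaussian kernel. We show that their theory cannot be extended to that setting. Our model has $q$ standard normal regressors, an additive effect of independent discrete regressors, normal errors, and a regression function with bounded, nondegenerate curvature. The smallest integrated squared error over all global bandwidth matrices and discrete smoothing parameters then has exact order $(n\log^2n)^{-2/(q+2)}$ in probability. Up to logarithms this is the usual rate for $2q$ regressors, and the local constant estimator beats it by a power of $n$. Untrimmed cross-validation attains this order, with bandwidths that have no nonrandom benchmark. The corrected AIC is not asymptotically equivalent to cross-validation in this model, and for $q\ge5$ it makes the integrated squared error diverge.

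*Key words and phrases:* Bandwidth matrix, corrected AIC, cross-validation, lower bound, mixed data, sparse design.

## 1. Introduction

The case for local linear regression rests on its bias, which adapts to the design and to the boundary; see Fan (1992) and Ruppert and Wand (1994). Li and Racine (2004) developed least squares cross-validation (CV) for this estimator, with $q$ continuous regressors and several discrete ones. They assume a design density bounded away from zero on a compact set. They conclude that the selected bandwidths approach nonrandom benchmarks of order $n^{-1/(q+4)}$, which corresponds to squared error of order $n^{-4/(q+4)}$. They also conjecture that the AIC$_c$ selector of Hurvich, Simonoff and Tsai (1998) is asymptotically equivalent to CV. Their simulations, however, use normal regressors, a Gaussian kernel and no trimming.

In this paper we show that none of these conclusions about bandwidths extends to that setting, and that no selector recovers the usual rate for the integrated squared error. The variance term $1/(nh^q)$ is replaced by a random term of order $1/(nh^{2q}\log^2n)$. We prove a lower bound that holds simultaneously for all bandwidth matrices and discrete smoothing parameters, so it also binds an oracle who knows the regression function. CV attains the bound, whereas AIC$_c$ misses it by a power of $n$.

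It is well known that sparse designs trouble local linear fits. The closest work is Seifert and Gasser (1996), who traced large variances to nearly degenerate local designs. They showed that the unconditional variance is infinite for compactly supported kernels, and found Gaussian weights better behaved. Cheng, Hall and Titterington (1997) proposed shrinking towards a fit with an infinitely supported kernel, and Taylor and Einbeck (2013) proposed discarding regions of low density. Universal consistency results likewise modify the estimator (Stone (1977), Kohler (2002)). Our results differ in that (i) they concern the unmodified estimator with Gaussian weights, (ii) they hold in probability, so rare samples do not account for them, and (iii) they give the exact order of the best attainable error in every dimension. We know of no earlier result of this kind.

## 2. The Local Linear Estimator with Normal Regressors: A Lower Bound

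Consider independent observations from the model
$$Y_i=g(X_i,Z_i)+u_i,\qquad g(x,z)=g_0(x)+\alpha(z),\qquad i=1,\dots,n,\tag{2.1}$$
where $X_i\in\mathbb R^q$ and $Z_i$ consists of $r\ge0$ discrete regressors. A smoothing parameter is a pair $\theta=(H,\lambda)$, with $H$ a symmetric positive definite $q\times q$ matrix and $\lambda\in[0,1]^r$. At the point $(x,z)$, observation $j$ has weight
$$w_j=\exp\{-\tfrac12|H^{-1}(X_j-x)|^2\}\,\Lambda_\lambda(Z_j,z),\qquad \Lambda_\lambda(z',z)=\prod_{t:\,z'_t\ne z_t}\lambda_t .$$
The local linear estimate $\hat g_\theta(x,z)$ is the value at $x$ of the affine function $A$ that minimizes $\sum_jw_j\{Y_j-A(X_j)\}^2$. Diagonal $H$ gives the estimator of Li and Racine. We make two assumptions.

**(A1)** $X_i$, $Z_i$ and $u_i$ are independent. $X_i$ has the $N(0,I)$ density $\phi$, $Z_i$ takes finitely many values $z$ with probabilities $\pi_z>0$, and $u_i\sim N(0,\sigma^2)$ with $\sigma>0$.

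**(A2)** $g_0$ has a bounded continuous Hessian. For every nonzero positive semidefinite matrix $A$, the function $\operatorname{tr}\{A\nabla^2g_0(x)\}$ is not constant.

Assumption (A2) prevents the leading bias from cancelling, as the positive definiteness condition of Li and Racine does. With probability tending to one, each category contains at least $q+2$ observations. We work on this event, on which all fits are almost surely well defined. The loss is
$$ISE(\theta)=\sum_z\pi_z\int\{\hat g_\theta(x,z)-g(x,z)\}^2\phi(x)\,dx .$$
We write $W_n\asymp_pa_n$ if both $W_n/a_n$ and $a_n/W_n$ are $O_p(1)$.

**Theorem 2.1.** *Assume* (A1) *and* (A2). *Let $h=h_n$ be nonrandom, with $h\le n^{-a}$ and $nh^q\ge n^a$ for some $a>0$. If all eigenvalues of $H$ are $\asymp_ph$ and all $\lambda_t$ are $O_p(h^2)$, then*
$$ISE(\theta)\asymp_p h^4+\frac1{nh^{2q}\log^2n}.\tag{2.2}$$

At the classical order $h=n^{-1/(q+4)}$, the error is therefore $\asymp_pn^{(q-4)/(q+4)}/\log^2n$. It tends to zero if and only if $q\le4$. The two terms in (2.2) balance at
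$$b_n=(n\log^2n)^{-1/(2q+4)}.$$
Our main result shows that no other size, shape or orientation of the bandwidth does better.

**Theorem 2.2.** *Under* (A1) *and* (A2), *with the infimum over all positive definite $H$ and all $\lambda\in[0,1]^r$,*
$$\inf_\theta ISE(\theta)\asymp_p b_n^4=(n\log^2n)^{-2/(q+2)}.$$

The idea behind the proof is as follows. The tails of the design contain a shell in which neighboring observations are about $h\sqrt{\log n}$ apart. This shell holds about $m=1/(h^q\log n)$ observations. The weights there are so unequal that the fit is often, in effect, the plane through the $q+1$ nearest observations. Among $m$ such simplices, the flattest has relative thickness about $1/m$. Its plane errs by about $m$ on a set of probability about $1/n$, and so contributes $m^2/n$.

The loss comes from the estimator and not from the estimation problem, as the next result shows.

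**Theorem 2.3.** *Assume* (A1) *and* (A2), *and let $\theta^\circ=(n^{-1/(q+4)}I,0)$. At $\theta^\circ$, the local constant estimator $\sum_jw_jY_j/\sum_jw_j$ has integrated squared error $O_p(n^{-4/(q+4)+\epsilon})$ for every $\epsilon>0$. The same holds for the local linear estimator truncated to $[-\log^2n,\log^2n]$.*

The proofs are in Appendix A.

## 3. Cross-Validation and the Corrected AIC

Let $\hat g_{\theta,-i}$ be the estimator computed without observation $i$. Let $S_\theta$ be the matrix that maps the responses to the fitted values $\hat g_\theta(X_i,Z_i)$, and let $RSS(\theta)$ be the residual sum of squares. The two criteria are
$$CV(\theta)=\sum_i\{Y_i-\hat g_{\theta,-i}(X_i,Z_i)\}^2,$$
$$AIC_c(\theta)=\log\frac{RSS(\theta)}n+\frac{1+\operatorname{tr}S_\theta/n}{1-(\operatorname{tr}S_\theta+2)/n},$$
with $AIC_c=\infty$ if $\operatorname{tr}S_\theta+2\ge n$. Put
$$\Theta_n^0=\{(hI,0):n^{-1/(q+4)}\le h\le n^{-1/(2q+4)}\}.$$
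A *CV selector* is any data-dependent $\hat\theta=(\hat H,\hat\lambda)$ with $CV(\hat\theta)\le\inf_{\Theta^0_n}CV$. An *AIC$_c$ selector* $\tilde\theta=(\tilde H,\tilde\lambda)$ is defined in the same way. These definitions cover minimizers over scalar, diagonal or full bandwidth matrices, in any range containing $\Theta_n^0$.

**Theorem 3.1.** *Assume* (A1) *and* (A2), *and let $\hat\theta$ be a CV selector.*

(i) *All eigenvalues of $\hat H$ are $\asymp_pb_n$, and $ISE(\hat\theta)\asymp_pb_n^4$.*

(ii) *For each $K\ge1$, the probability that $\hat H$ has an eigenvalue outside $[b_n/K,Kb_n]$ has a positive lower limit. Hence no nonrandom $H_n$ satisfies $H_n^{-1}\hat H\to I$ in probability.*

**Theorem 3.2.** *Assume* (A1) *and* (A2), *let $\tilde\theta$ be an AIC$_c$ selector, and let $\epsilon>0$. With probability tending to one, the smallest eigenvalue of $\tilde H$ is at most $n^{-1/(q+4)+\epsilon}$, and*
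$$ISE(\tilde\theta)\ge n^{(q-4)/(q+4)-\epsilon}.$$
*In particular, $ISE(\tilde\theta)/ISE(\hat\theta)\to\infty$ in probability for every $q$ and every CV selector $\hat\theta$. If $q\ge5$, then $ISE(\tilde\theta)\to\infty$ in probability.*

The criteria separate because an in-sample fit gives its largest weight to the observation being fitted. It therefore does not reveal the extrapolation errors that occur at new points. The proofs are in Appendix B.

## 4. The Monte Carlo Design of Li and Racine

The first data generating process of Li and Racine has $q=r=2$, $\alpha(z)=1+z_1+z_2$, and
$$g_0(x)=x_1x_2+\sin(2\pi x_1)+\sin(2\pi x_2).$$
With its variables drawn independently, it satisfies (A1). It also satisfies (A2), because $\operatorname{tr}(A\nabla^2g_0)$ is constant only if $A_{11}=A_{22}=0$, which forces $A=0$. Our theorems give the following.

| Estimator and smoothing parameter | Integrated squared error |
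|---|---|
| Local constant at $\theta^\circ$ | $O_p(n^{-2/3+\epsilon})$ |
| Local linear, oracle or CV | $\asymp_p n^{-1/2}/\log n$ |
| Local linear at $\theta^\circ$ | $\asymp_p n^{-1/3}/\log^2n$ |
| Local linear, AIC$_c$ | at least $n^{-1/3-\epsilon}$ |

At $n=400$, their Table 1 ranks the cross-validated local constant estimator ahead of both local linear estimators, which agrees in direction with these rates. It also ranks AIC$_c$ ahead of CV for the local linear estimator. Theorem 3.2 shows that this second ranking is eventually reversed for $ISE$, though it does not say at what sample size. Their other two processes are linear in $x_1$ and violate (A2).

## 5. Concluding Remarks

The compact support condition of Li and Racine cannot be replaced by normal tails. Under (A1) and (A2), the best global bandwidth gives the Gaussian-kernel local linear estimator the error exponent of a problem of twice the dimension, and truncation repairs this. Our results do not address compactly supported designs, other kernels, or bandwidths that vary with location. We have also not identified a limit law for $\hat H/b_n$.

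## A. Proofs of Theorems 2.1 to 2.3

Write $L=\log n$, $b=b_n$, $m_h=1/(h^qL)$ and $m=m_b$. Then $m^2=nb^4$ and $n^{1/7}\le m\le n^{1/2}$. Inequalities are asserted for large $n$. The positive constants $c,C$ may depend on the model and on quantities declared fixed, but not on $n$ or $\theta$. We abbreviate "with probability tending to one" to w.h.p. The notation $W\prec W'$ means that, for all $\epsilon,k>0$, with probability $1-O(n^{-k})$ we have $|W|\le n^\epsilon W'$ simultaneously for all parameter values involved.

Write $H\sim_KH_0$ if
$$K^{-1}|H_0^{-1}y|\le|H^{-1}y|\le K|H_0^{-1}y|\quad\text{for all }y.$$
This holds with $K=2$ if $\|H-H_0\|$ is at most half the smallest eigenvalue of $H$. Define
$$\Gamma=(I+H^{-2})^{-1/2},\qquad V=\det\Gamma,\qquad v=\|\Gamma\|,$$
$$\alpha_\lambda(z)=\frac{E[\Lambda_\lambda(Z,z)\{\alpha(Z)-\alpha(z)\}]}{E\Lambda_\lambda(Z,z)},\qquad d_\theta=v^4+\max_z\alpha_\lambda(z)^2.$$
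An eigenvalue $h_s$ of $H$ corresponds to the eigenvalue $v_s=h_s(1+h_s^2)^{-1/2}$ of $\Gamma$. Also $|\alpha_\lambda|\le C\max_t\lambda_t$.

Fix a small $\delta>0$, and let $V_*$ be $V$ rounded down to a power of 2. Put
$$\mathcal D_\theta=\{x:nV_*\phi(x)\ge n^\delta\},\qquad \kappa_\theta(x)=\min[1,\{nV_*\phi(x)\}^{-1}].$$
Let $e_i=\hat g_{\theta,-i}(X_i,Z_i)-g(X_i,Z_i)$. For $\mathcal A\subset\mathbb R^q$, the symbol $\mathcal L_\theta(\mathcal A)$ stands for either of the losses
$$n\sum_z\pi_z\int_{\mathcal A}(\hat g_\theta-g)^2\phi\,dx\qquad\text{and}\qquad Q_\theta(\mathcal A)=\sum_{X_i\in\mathcal A}e_i^2 .$$
The lemmas hold for both. We omit $\mathcal A$ when it is $\mathbb R^q$.

The total variation distance between the binomial$(n,p)$ and Poisson$(np)$ laws is at most $p$ (Barbour and Hall (1984)). We may therefore couple the observations having $|X_i|\ge L^{1/4}$ with a Poisson process of the same mean measure, so that the two agree w.h.p. Let $\Omega$ be the event that they agree, that all $|X_i|\le2\sqrt L$, and that all $u_i^2\le4\sigma^2L$. Then $P(\Omega)\to1$, and $\max_i|Y_i|\le CL$ on $\Omega$.

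The theorems follow from five lemmas, which are proved afterwards. Lemmas A.1 and A.2 treat $\mathcal D_\theta$. Lemma A.3 gives the lower bound from flat simplices, and Lemma A.4 gives the matching upper bound. Lemma A.5 locates the parameters that have small loss.

**Proof of Theorem 2.1.** By tightness we may suppose that $H\sim_KhI$ and $\max_t\lambda_t\le Kh^2$ for a fixed $K$. Then $d_\theta$ has exact order $h^4$, and $n^{2\delta}/V=o(m_h^2)$ for small $\delta$. Lemmas A.2 and A.4 give $n\,ISE=O_p(nh^4+m_h^2)$.

Conversely, Lemma A.2 gives $n\,ISE\ge cnh^4-o(m_h^2)$ w.h.p. Lemma A.3(i) gives $n\,ISE>tm_h^2$ with probability at least $1-\exp(-ct^{-1/2})-o(1)$. Average these two bounds and take $t$ small. ∎

**Proof of Theorem 2.2.** The upper bound is Theorem 2.1 at $(bI,0)$. The lower bound is Lemma A.5(i). ∎

**Proof of Theorem 2.3.** On $\mathcal D_{\theta^\circ}$, the first entries of the sums in (A.3) below show that the local constant estimate differs from $Eg(x-\Gamma^2x+\Gamma\xi,z)$ by a term $\prec\kappa_{\theta^\circ}(x)^{1/2}$, where $\xi\sim N(0,I)$. This expectation is within $Cv^2(1+|x|)^2$ of $g(x,z)$. For the local linear estimator, truncation does not increase the error on $\mathcal D_{\theta^\circ}$, since $|g|\le CL$ there.

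Off $\mathcal D_{\theta^\circ}$, both errors are at most $C(L^2+|x|^2)$ on $\Omega$. By (A.1) and Lemma A.2, both integrated squared errors are $O_p\{v^4+n^{2\delta}/(nV)\}$. Since $\delta$ is arbitrary, the theorem follows. ∎

For the first two lemmas, define
$$\mathcal T_\Gamma f(x)=E[(1+\xi'\Gamma x)f(x-\Gamma^2x+\Gamma\xi)],$$
$$B_\theta(x,z)=\mathcal T_\Gamma g_0(x)-g_0(x)+\alpha_\lambda(z),$$
and write $\hat g_\theta(x,z)=\sum_j\ell_jY_j$.

**Lemma A.1.** *Uniformly in $\theta$,*
$$n\!\int\!\kappa_\theta\phi+\sum_i\kappa_\theta(X_i)\prec\frac1V,\qquad nP(X\notin\mathcal D_\theta)+\#\{i:X_i\notin\mathcal D_\theta\}\prec\frac{n^\delta}V.\tag{A.1}$$
*Uniformly in $\theta$, $x\in\mathcal D_\theta$ and $z$, for the full sample and every leave-one-out sample,*
$$\hat g_\theta-g-B_\theta\prec\kappa_\theta(x)^{1/2},\qquad \max_j|\ell_j|+\sum_j\ell_j^2\prec\kappa_\theta(x).\tag{A.2}$$

**Proof.** Splitting the integral at $|x|=2\sqrt L$ gives $n\int\kappa_\theta\phi\le CL^{q/2}/V$. The bound on $\sum_i\kappa_\theta(X_i)$ is trivial if $V<1/n$. Otherwise apply Chernoff's inequality to each of the $O(L)$ values of $V_*$. Since $\kappa_\theta\ge n^{-\delta}$ off $\mathcal D_\theta$, (A.1) follows.

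Let $x\in\mathcal D_\theta$, so that $|x|\le\sqrt{2L}$ and $\|H^{-1}\|\le1/V\le n$. Completing the square gives
$$\mu:=nEw_j=nV\exp\{-\tfrac12x'(I-\Gamma^2)x\}E\Lambda_\lambda(Z,z)\ge c/\kappa_\theta(x)\ge cn^\delta .$$
It also shows that, under the law tilted by $w_j$, the vector $\xi_j=\Gamma^{-1}(X_j-x)+\Gamma x$ is $N(0,I)$ and independent of $(Z_j,u_j)$. Put $\psi_j=(1,\xi_j')'$, $\psi_0=(1,x'\Gamma)'$, and
$$G=\mu^{-1}\sum_jw_j\psi_j\psi_j',\qquad \bar Y=\mu^{-1}\sum_jw_j\psi_jY_j .\tag{A.3}$$
Then $\hat g_\theta=\psi_0'G^{-1}\bar Y$, $EG=I$ and $\psi_0'E\bar Y=g+B_\theta$.

Let $W_j$ be an entry of a summand in (A.3), without the factor $\mu^{-1}$. Since $w_j\le1$, we have $nE|W_j|^k\le C_k\mu L^k$ for $k\ge2$. The inequality of Rosenthal (1970),
$$E\Big|\sum_j(W_j-EW_j)\Big|^k\le C_k\{(nEW_1^2)^{k/2}+nE|W_1|^k\},$$
shows that $G-I$ and $\bar Y-E\bar Y$ are $\prec\mu^{-1/2}$ on any set of $n^C$ parameter values. When $\max_j(|X_j|,|u_j|)\le L$, these quantities are $n^C$-Lipschitz in $(x,H^{-1},\lambda)$. A net of polynomial size therefore makes the bounds uniform.

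Because $|\Gamma^{-1}y|^2=|y|^2+|H^{-1}y|^2$, each $W_j\prec1$. Deleting an observation thus changes (A.3) by a term $\prec1/\mu$. Finally, $\ell_j=\psi_0'G^{-1}\psi_jw_j/\mu$ and $\sum_j\ell_j^2\le\psi_0'G^{-1}\psi_0/\mu$. This proves (A.2). ∎

**Lemma A.2.** *W.h.p., for all $\theta$,*
$$cnd_\theta-n^{2\delta}/V\le\mathcal L_\theta(\mathcal D_\theta)\le Cnd_\theta+n^{2\delta}/V.$$

**Proof.** The operator $\mathcal T_\Gamma$ fixes affine functions. By Taylor's theorem, $f_\Gamma=(\mathcal T_\Gamma g_0-g_0)/v^2$ satisfies $|f_\Gamma(x)|\le C(1+|x|)^3$. The upper bound now follows from Lemma A.1 and the law of large numbers.

By dominated convergence, every sequence of functions $f_\Gamma$ has a locally uniformly convergent subsequence. We claim that no limit is constant. If $v\to0$, the limit is $\frac12\operatorname{tr}(A\nabla^2g_0)$ with $A=\lim\Gamma^2/v^2\ne0$, and (A2) applies.

Otherwise the limit is $f_\Gamma$ for some $\Gamma\ne0$ with eigenvalues $v_s\in[0,1]$. Rotate so that $\Gamma$ is diagonal, hold fixed the coordinates with $v_s=0$, and put $\rho_s=1-v_s^2$. In the remaining coordinates, $\mathcal T_\Gamma$ is a Hilbert–Schmidt operator on $L^2(\phi)$. Indeed, its squared Hilbert–Schmidt norm is the integral of a polynomial times
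$$\exp\Big[-\sum_s\{(y_s-\rho_sx_s)^2/v_s^2+x_s^2/2-y_s^2/2\}\Big],$$
and each quadratic form in braces is positive definite, with determinant $(1+2\rho_s)/4$.

For a multi-index $k$, Gaussian integration by parts shows that $\mathcal T_\Gamma x^k$ equals $\tau_kx^k$ plus terms of lower degree. Here $\tau_k$ is the probability of at most one success in $|k|$ independent trials, of which $k_s$ have success probability $v_s^2$. Thus $\tau_k<1$ for $|k|\ge2$. The spectral projection of $\mathcal T_\Gamma$ at the eigenvalue 1 therefore maps every polynomial to an affine function. Polynomials are dense, so its whole range consists of affine functions. If $f_\Gamma$ were constant, then $(\mathcal T_\Gamma-I)^2g_0=0$, and $g_0$ would be affine in these coordinates. That would give $\operatorname{tr}(\Gamma^2\nabla^2g_0)=0$, contrary to (A2). The claim follows.

By compactness there is a fixed ball $\mathcal B$ such that $\int_{\mathcal B}(f_\Gamma-t)^2\phi\ge c$ for all $\Gamma$ and all real $t$. The family $\{f_\Gamma\}$ is precompact in $C(\mathcal B)$. Hence w.h.p. the same bound, with a smaller $c$, holds for the empirical measure within each category.

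For either measure and each $z$, the integral of $B_\theta^2$ over $\mathcal B$ is thus at least $cv^4$. Since $\alpha_\lambda^2\le2B_\theta^2+Cv^4$ on $\mathcal B$, the sum of these integrals over $z$ is at least $cd_\theta$. If $\mathcal B\subset\mathcal D_\theta$, Lemma A.1 gives the lower bound. If not, then $n^\delta/V\ge cn$ and the asserted lower bound is negative. ∎

**Lemma A.3.** (i) *Fix $a>0$ and $K\ge1$. Let $H_0$ be nonrandom, with $\|H_0\|\le n^{-a}$ and $n\det H_0\ge n^a$. For $n^a\le t\le n^{2-a}$,*
$$P\Big(\Omega,\ \inf_{H\sim_KH_0,\ \lambda}\mathcal L_\theta\le t\Big)\le\exp\Big(-\frac c{Lt^{1/2}\det H_0}\Big).$$
(ii) *Fix $\epsilon\in(0,1)$. W.h.p., $\mathcal L_\theta\ge n^{-\epsilon}\min(n,1/V)^2$ for all $\theta$ with $V\le n^{-\epsilon}$.*

**Proof.** *Step 1: flat simplices.* Let $F$ be positive definite with eigenvalues in $[1/n,1]$, and let $\omega\ge4$. Given a center $x_0$, put $y=F^{-1}(x-x_0)$. Call $\{|y|<\omega\}$ a *cell* and $\{|y|\le2\}$ its *core*. Suppose that there are $M$ disjoint cells such that

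- each lies in $\{|x|\ge L^{1/4}\}$ and has $|x_0|\le2\sqrt L$;
- each has probability at most $C/n$;
- $n\phi\det F\ge p$ on each core, where $0<p\le1$.

Call $H$ *adapted* if
$$|H^{-1}(x''-x)|^2\ge|H^{-1}(x'-x)|^2+40L\tag{A.4}$$
whenever $x,x'$ lie in a core, $x''$ lies outside its cell, and $|x''|\le2\sqrt L$. We show that, for $1/n\le\zeta\le L^{-2}$,
$$P(\Omega,\ \mathcal L_\theta<cp\zeta^{-2}\text{ for some adapted }H\text{ and some }\lambda)\le e^{-cMp^{q+2}\zeta}.\tag{A.5}$$

Fix a category $z_0$ and a small $\eta>0$ depending only on $q$. Call a cell *flat* if it contains exactly $q+1$ points of the Poisson process, all of category $z_0$, with the following properties.

(a) For $j\le q$, $y_j$ is within $\eta$ of the $j$th unit vector.

(b) The distance from $y_{q+1}$ to the affine hull $\Pi$ of $y_1,\dots,y_q$ lies in $[\zeta,2\zeta]$, and its projection on $\Pi$ is a convex combination $\sum_{j\le q}t_jy_j$.

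(c) $|Y_{q+1}-\sum_{j\le q}t_jY_j|\ge1$.

For the loss $Q_\theta$, require exactly one further point in the cell, of category $z_0$ and with $|y|\le\eta$.

The positions allowed by (b) have volume at least $c\zeta$. Given all other variables, (c) has probability at least $P(|u_1|\ge1)$. Each cell is therefore flat with probability at least $cp^{q+2}\zeta$, independently of the others.

Suppose that $\Omega$ holds and some cell is flat. Let $A$ be the affine function that interpolates its $q+1$ responses. In the $y$ coordinates, the slope of $A$ normal to $\Pi$ has size between $1/(2\zeta)$ and $CL/\zeta$. Its slope along $\Pi$ is at most $CL$. The ball $\{|y|\le\eta\}$ is at distance at least $c$ from $\Pi$, so $|A|\ge c/\zeta-CL$ on this ball. Moreover, $|A(X_j)|\le n^3$ for every $j$.

Fit at $(x,z_0)$ with $x$ in this ball, deleting the further point if there is one. By (A.4), for every $\lambda$, each outside weight is at most $n^{-20}$ times each inside weight. The fitted function $\hat A$ has weighted residual sum of squares no larger than that of $A$. Hence $|\hat A-A|\le Cn^{-13/2}$ at the $q+1$ vertices. The barycentric coordinates of $x$ are $O(1/\zeta)$, so $\hat A(x)-A(x)=o(1)$. Thus the estimation error is at least $c/\zeta$ throughout the ball, whose probability is at least $cp/n$. This proves (A.5).

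*Step 2: proof of* (i). Take $F=\sqrt LH_0$ and a constant $\omega$ with $(\omega-2)^2/K^2\ge16K^2+40$. Every $H\sim_KH_0$ is then adapted. The shell $\{1\le n\phi\det F\le e\}$ has radius of order $L^{1/2}$ and width of order $L^{-1/2}$. The cells have diameter $o(L^{-1/2})$. A grid aligned with the eigenvectors of $F$ therefore places
$$M\ge cL^{q/2-1}/\det F=c/(L\det H_0)$$
disjoint cells in the shell. Apply (A.5) with $p=1$ and $\zeta$ a small multiple of $t^{-1/2}$.

*Step 3: proof of* (ii). Fix $0<\gamma<\beta<1$ and suppose that $V\le n^{-\beta}$. Since $\min(h_s,1)\le\sqrt2v_s$, there is a $\tau\in(0,1]$ with
$$\prod_s\min(h_s/\tau,1)=2^{q/2}n^{-\beta}.$$
Let $F_H$ have the eigenvectors of $H$ and the eigenvalues $\min(h_s/\tau,1)$. Then
$$\tau^2|H^{-1}y|^2\le|F_H^{-1}y|^2\le\tau^2|H^{-1}y|^2+|y|^2.$$
The positive definite matrices with norm at most 1 and this determinant have an $n^{-2}$-net of size $n^C$. Choose $F\sim_2F_H$ in the net and take $\omega=L$. For the points in (A.4),
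$$\tau^2|H^{-1}(x'-x)|^2\le64,\qquad \tau^2|H^{-1}(x''-x)|^2\ge(L-2)^2/4-CL .$$
Hence $H$ is adapted.

To place the cells, rotate so that $F=\operatorname{diag}(f_1,\dots,f_q)$ with $f_1\le Cn^{-\beta/q}$ the smallest eigenvalue. Take as centers the points of $\prod_s3Lf_s\mathbb Z$ that satisfy
$$x_{01}>0,\qquad 1\le nL^qe^{-x_{01}^2/2}\det F\le e,\qquad |x_{0s}|\le1\quad(s\ge2).$$
The conditions of Step 1 hold with $p=cL^{-q}$ and $M\ge cn^\beta L^{-q-1}$. Apply (A.5) with $\zeta=n^{\gamma-\beta}$. The failure probability is at most $\exp(-n^{\gamma/2})$ for each $F$ in the net. So w.h.p. $\mathcal L_\theta\ge n^{2\beta-3\gamma}$ whenever $V\le n^{-\beta}$. Taking $\gamma=\epsilon/8$ and a fine finite grid of values $\beta\in[\epsilon/2,1)$ gives (ii). ∎

**Lemma A.4.** *Fix $a>0$, $K\ge1$ and $\delta\le a/(20q)$, and let $h$ be as in Theorem 2.1. For every $t>0$,*
$$\limsup_nP\Big\{\sup_{H\sim_KhI,\ \lambda}\mathcal L_\theta(\mathcal D_\theta^c)>tm_h^2\Big\}\le Ct^{-1/2},$$
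*where $C$ depends on neither $t$ nor the sequence $h$.*

**Proof.** It suffices to treat the error $e=\hat g_\theta(x,z)-g(x,z)$ for one category $z$. Put $\nu=\nu(x)=n\phi(x)$. The set $\mathcal D_\theta^c$ lies in the union of
$$\mathcal O=\{\nu<n^\delta\},\qquad\mathcal M=\{n^\delta\le\nu\le n^{2\delta}h^{-q}\}.$$
W.h.p., every ball of radius $1/(K^2L)$ centered outside $\mathcal O$ contains at least $q+2$ observations of category $z$. This follows from Chernoff's inequality applied to a net of $L^C$ smaller balls. Call this event $\Omega'$.

We shall use the bound
$$\operatorname{Leb}\{y\in\mathbb R^{q\times q}:|y|\le\rho,\ |\det y|\le s\}\le C\rho^{q^2-q}s.\tag{A.6}$$
To prove it, scale to $\rho=1$ and compare with Gaussian measure. Under that measure $|\det y|$ is a product of independent $\chi_1,\dots,\chi_q$ variables. The first has a bounded density, and the others have integrable reciprocals.

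*Step 1: a deterministic bound.* For a set $J$ of $q+1$ observations, put
$$\Delta_J=\det[(1,X_j')]_{j\in J},\qquad w_J=\prod_{j\in J}w_j,\qquad R_J=\max_{j\in J}|X_j-x|.$$
Jacobi's formula (see Berman (1988)) states that the weighted least squares fit is the average of the affine interpolants of the sets $J$, with weights proportional to $w_J\Delta_J^2$. By Hadamard's inequality, the barycentric coordinates of $x$ relative to $J$ are at most $R_J^q/|\Delta_J|$ in size. Put $\Psi(s)=s^{2q}(1+s^4)$. Taylor's theorem and Jensen's inequality give
$$e^2\le C\,\frac{\sum_Jw_J\Psi(R_J)\sum_{j\in J}(1+u_j^2)}{\sum_Jw_J\Delta_J^2}.\tag{A.7}$$

Let $J_0$ index the $q+1$ largest weights. Let $R=R(x)$ be $K^2$ times the distance from $x$ to the $(q+1)$th nearest observation of category $z$. Then $\min_{j\in J_0}w_j\ge\exp\{-R^2/(2K^2h^2)\}$. Hence $R_{J_0}\le R$, and
$$\frac{w_J}{w_{J_0}}\le\frac{\min_{j\in J}w_j}{\min_{j\in J_0}w_j}\le\min\Big[1,\exp\Big\{-\frac{R_J^2-R^2}{2K^2h^2}\Big\}\Big].\tag{A.8}$$
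With $s_k=s+(k+1)Kh$, define
$$\Xi(x,s)=\sum_{k\ge0}e^{-k^2/2}\Psi(s_k)\Big\{\sum_{|X_j-x|\le s_k}(1+u_j^2)\Big\}^{q+1}.$$
Grouping the sets in (A.7) by the value of $R_J$ gives
$$e^2\le C\,\Xi(x,R)\sum_{J:R_J\le R}\Delta_J^{-2}\qquad\text{and}\qquad e^2\le\frac{C\,\Xi(x,0)}{\max_Jw_J\Delta_J^2}.\tag{A.9}$$
The first bound does not involve $\theta$.

*Step 2: the zone $\mathcal O$.* Write $\mathcal O=\{|x|>\rho_n\}$ and $\mathcal O^+=\{|x|>\rho_n-1\}$. On $\mathcal O^+$ we have $\nu\le n^{\delta+o(1)}$. By Markov's inequality and (A.6), w.h.p. $\mathcal O^+$ contains at most $n^{2\delta}$ observations, and every $J$ formed from them has $|\Delta_J|\ge n^{-(q+2)\delta}$.

Let $x\in\mathcal O$ and $X_j\notin\mathcal O^+$. The segment between them crosses the boundary of $\mathcal O$ at distance at least 1 from $X_j$. On $\Omega'$, even after one deletion, $q+1$ observations of category $z$ lie within $1/(K^2L)$ of the crossing. In the metric $|H^{-1}\cdot|$ they are closer to $x$ than $X_j$ is, by at least $1/(2Kh)$. Thus $w_j\le e^{-c/h^2}\min_{k\in J_0}w_k$.

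So $J_0$ lies in $\mathcal O^+$, and by (A.8) any $J$ not in $\mathcal O^+$ has $w_J/w_{J_0}\le e^{-c/h^2}$. On $\Omega$, (A.7) now gives
$$e^2\le CLn^{(4q+6)\delta}\Psi(|x|+2\sqrt L).$$
W.h.p., the contribution of $\mathcal O$ to either loss is therefore at most $n^{(4q+9)\delta}=o(m_h^2)$.

*Step 3: covered points of $\mathcal M$.* From here on we write the argument for the integrated loss. For $Q_\theta$, replace $n\int(\cdot)\phi\,dx$ by the sum over evaluation points $X_i$, with $i\notin J$. Since $X_i$ is independent of the other observations, all expectations below obey the same bounds.

On $\mathcal M$, $|x|$ has exact order $\sqrt L$, and $\phi$ varies by a bounded factor over distances $O(1/L)$. Also $\phi(x')\le\phi(x)e^{|x||x'-x|}$ for all $x'$. For $s\le1/L$, the expected number of observations within $s_k$ of $x$ is thus at most $C\nu s_k^qe^k$. Rosenthal's inequality gives
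$$\|\Xi(x,s)\|_4\le C(s+h)^{2q}\{1+\nu(s+h)^q\}^{q+1}.\tag{A.10}$$
This remains true conditionally on the positions $X_J$ of any $q+1$ observations.

Fix disjoint balls $\mathcal U_0,\dots,\mathcal U_q$ in the unit ball, such that any simplex with one vertex in each has volume at least $c$. Put $\varrho=h\sqrt{\delta L}/K$, so that $h\le\varrho\le1/L$. Call $x$ *covered* if each $x+\varrho\,\mathcal U_j$ contains an observation of category $z$. In that case
$$\max_Jw_J\Delta_J^2\ge cn^{-(q+1)\delta/2}h^{2q}.$$
Use the second bound in (A.9), together with (A.10) and $nP(X\in\mathcal M)\le CL^{q/2}n^{2\delta}h^{-q}$. The supremum over $\theta$ of the contribution from covered points has expectation at most $n^{8q\delta}h^{-q}=o(m_h^2)$.

*Step 4: uncovered points of $\mathcal M$.* On $\Omega'$, these points contribute at most $C\sum_JS_J$ for every $\theta$, where
$$S_J=n\Delta_J^{-2}\int_{\mathcal M}\mathbf 1\{R_J\le R\le1/L,\ x\text{ uncovered}\}\,\Xi(x,R)\,\phi(x)\,dx.$$
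Conditionally on $X_J$, binomial tail bounds give
$$P(R\ge s)\le Ce^{-c\nu s^q}\quad(s\le1/L),\qquad P(x\text{ uncovered})\le Ce^{-c\nu\varrho^q}.$$
Split the range of $R$ into intervals of length $\nu^{-1/q}$. Since $\Xi$ increases in $s$, (A.10) and Hölder's inequality yield
$$\|\Xi(x,R)\mathbf 1\{R\le1/L\}\|_2\le C\nu^{-2}(1+\nu h^q)^{q+3}.$$
By Hölder's inequality again, the conditional expectation of the indicator in $S_J$ times $\Xi(x,R)$ is at most
$$C\nu^{-2}\exp\{-c\nu(R_J^q+\varrho^q)\}\mathbf 1\{R_J\le1/L\}.$$

Label the positions in $J$ as $x_0,\dots,x_q$ and put $\nu_0=\nu(x_0)$. Let $y$ be the matrix with columns $\nu_0^{1/q}(x_j-x_0)$. Then
$$|\Delta_J|=|\det y|/\nu_0,\qquad \nu_0R_J^q\ge c(|y|^q+\nu_0|x-x_0|^q).$$
Integration over $x$ gives
$$E(S_J\mid X_J)\le C(\det y)^{-2}\exp(-c|y|^q-c\nu_0\varrho^q).$$
The left side vanishes unless all of $X_J$ is within $1/L$ of some point of $\mathcal M$. On that set, $(x_0,y)$ has density at most $Cn^{-q}\phi(x_0)$. For $s>0$, Jensen's inequality therefore gives
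$$\begin{aligned}P\Big(\sum_JS_J>s\Big)&\le\sum_JE\min\{1,E(S_J\mid X_J)/s\}\\&\le C\int\nu_0\int\min\Big\{1,\frac{e^{-c|y|^q-c\nu_0\varrho^q}}{s(\det y)^2}\Big\}dy\,dx_0,\end{aligned}$$
where $x_0$ ranges over $c\sqrt L\le|x_0|\le C\sqrt L$.

By (A.6), $\int_{|y|\le\rho}\min\{1,\zeta^2/(\det y)^2\}dy\le C\rho^{q^2-q}\zeta$ for all $\zeta>0$. Summing over unit shells in $|y|$ bounds the inner integral by $Cs^{-1/2}e^{-c\nu_0\varrho^q}$. In polar coordinates, the substitution $w=\nu_0\varrho^q$ gives
$$\int\nu_0e^{-c\nu_0\varrho^q}dx_0\le CL^{q/2-1}\varrho^{-q}\int_0^\infty e^{-cw}dw\le Cm_h .$$
Thus $P(\sum_JS_J>s)\le Cm_hs^{-1/2}$. Take $s$ to be a small multiple of $tm_h^2$. ∎

**Lemma A.5.** *Let $\Theta(t)=\{\theta:\mathcal L_\theta\le tm^2\}$.*

(i) $\lim_{t\to0}\limsup_nP\{\Theta(t)\ne\emptyset\}=0$.

(ii) *For each $t,\eta>0$ there is a $K$ such that, with probability at least $1-\eta-o(1)$, every $\theta\in\Theta(t)$ has $H\sim_KbI$ and $d_\theta\le Kb^4$.*

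**Proof.** By Lemma A.3(ii), w.h.p. every $\theta\in\Theta(t)$ has $1/V\le n^\delta m$. For small $\delta$ this gives $\det H\ge n^{-2/3}$ and $n^{2\delta}/V=o(m^2)$. Lemma A.2 then gives $d_\theta\le C(1+t)b^4$. Hence $\|H\|\le K_1b$, with $K_1=C(1+t)^{1/4}$.

Among these matrices, let class $k\ge0$ consist of those with
$$2^{-k-1}<\det H/(K_1b)^q\le2^{-k}.$$
Their eigenvalues exceed $2^{-k-1}K_1b$. The class is therefore covered by $C2^{kq^2}$ sets $\{H\sim_2H_0\}$, with each $H_0$ in the class. By Lemma A.3(i), the probability that $\Omega$ holds and some $\theta\in\Theta(t)$ belongs to class $k$ is at most
$$C2^{kq^2}\exp(-c2^kK_1^{-q}t^{-1/2}).$$
The sum over $k\ge0$ tends to zero as $t\to0$, which proves (i). For fixed $t$, the sum over $k\ge k_0$ tends to zero as $k_0\to\infty$, which proves (ii). ∎

## B. Proofs of Theorems 3.1 and 3.2

Put $U=\sum_iu_i^2$, so that $U/n\to\sigma^2$ in probability. Lemma B.1 below shows that w.h.p., for all $\theta$ and for $\mathcal A$ equal to $\mathcal D_\theta$ or $\mathbb R^q$,
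$$\tfrac12Q_\theta(\mathcal A)-\frac{Cn^{2\delta}}V\le\sum_{X_i\in\mathcal A}(u_i-e_i)^2-U\le2Q_\theta(\mathcal A)+\frac{Cn^{2\delta}}V.\tag{B.1}$$
For $\mathcal A=\mathbb R^q$, the middle expression is $CV(\theta)-U$.

**Proof of Theorem 3.1.** For fixed $T\ge1$, the point $\theta_T=(TbI,0)$ belongs to $\Theta_n^0$, and $m_{Tb}=T^{-q}m$. Lemma A.2, and Lemma A.4 with $a=1/(2q+5)$, give
$$\limsup_nP\{Q_{\theta_T}>(C_0T^4+t)m^2\}\le CT^{-q}t^{-1/2},\tag{B.2}$$
with $C_0$ and $C$ independent of $T$ and $t$.

(i) By (B.1) and (B.2) with $T=1$, we have $CV(\hat\theta)-U\le tm^2$ with probability arbitrarily close to one, if $t$ is large. Let $W=\min(n,1/V)$, evaluated at $\hat\theta$. From (B.1) and the elementary bound $CV\ge Q_\theta/2-U$,
$$Q_{\hat\theta}\le2tm^2+Cn^{2\delta}W.$$
By Lemma A.3(ii), either $W\le n^\delta$ or $n^{-\delta}W^2\le Q_{\hat\theta}$. For small $\delta$, both cases give $W\le n^\delta m$, and hence $Q_{\hat\theta}\le3tm^2$.

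Lemma A.5(ii) now shows that the eigenvalues of $\hat H$ are $\asymp_pb$ and that $d_{\hat\theta}=O_p(b^4)$. Lemmas A.2 and A.4 are uniform in $\theta$, so $ISE(\hat\theta)=O_p(b^4)$. Theorem 2.2 supplies the reverse bound.

(ii) Fix $K$ and take $T\ge\max(1,C_0)$. By Lemma A.3(i), with probability at least $c_KT^{-5/2}-o(1)$,
$$Q_\theta>10T^5m^2\quad\text{for all }H\sim_KbI\text{ and all }\lambda.$$
By (B.2), $Q_{\theta_T}\le2T^5m^2$ outside an event of probability $CT^{-q-5/2}+o(1)$. For a large fixed $T$, both statements hold with probability bounded away from zero. Then (B.1) gives $CV(\theta)>CV(\theta_T)$ whenever $H\sim_KbI$, so $\hat H\not\sim_KbI$.

If $H_n^{-1}\hat H\to I$ in probability, then (i) would give $H_n\sim_KbI$ for some $K$. Hence $\hat H\sim_{2K}bI$ w.h.p., which we have just excluded. ∎

**Proof of Theorem 3.2.** Let $s_i\in[0,1]$ be the diagonal entries of $S_\theta$. By the deletion identity for weighted least squares, the $i$th residual is $(1-s_i)(u_i-e_i)$. For $X_i\in\mathcal D_\theta$, Lemma A.1 and $|B_\theta|\le CL^{3/2}$ give $s_i\prec\kappa_\theta(X_i)$ and $u_i-e_i\prec1$. Using $(1-s_i)^2\ge1-2s_i$, (A.1), (B.1) and Lemma A.2, we obtain w.h.p., for all $\theta$,
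$$\operatorname{tr}S_\theta\le n^{2\delta}/V,\qquad RSS(\theta)\ge U+cnv^4-Cn^{2\delta}/V.\tag{B.3}$$

Put $k_n=n^{q/(q+4)}$ and consider $\theta^\circ$. By (B.1) and Lemma A.2, the squared residuals with $X_i\in\mathcal D_{\theta^\circ}$ sum to at most $U+Cn^{2\delta}k_n$. For any other observation, compare the fit with the tangent plane of $g(\cdot,Z_i)$ at $X_i$. Observation $i$ has weight one, so its squared residual is at most
$$C\sum_jw_j(u_j^2+|X_j-X_i|^4).$$
Given $(X_i,Z_i)$ with $|X_i|\le2\sqrt L$, this has expectation at most $C(1+\mu)$, with $\mu$ as in Lemma A.1. Since $v^2L\to0$, we have $\mu\le CnV\phi(X_i)\le Cn^\delta$. By (A.1) and Markov's inequality, $RSS(\theta^\circ)\le U+n^{3\delta}k_n$ w.h.p. Thus, for small $\delta$,
$$AIC_c(\theta^\circ)\le\log(U/n)+1+Cn^{3\delta}k_n/n .$$

The penalty in $AIC_c$ is always at least one, so $RSS(\tilde\theta)\le U+Cn^{3\delta}k_n$. At $\tilde\theta$, either $V\le1/k_n$, or (B.3) gives $nv^4\le Cn^{3\delta}k_n$. Since $V\le v^q$, both cases yield
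$$V\le n^{q\delta}/k_n .$$
As $\delta$ is arbitrary, this gives the bound on the smallest eigenvalue, and Lemma A.3(ii) gives the bound on $ISE(\tilde\theta)$. The comparison with CV follows from Theorem 3.1(i) and
$$\frac{q-4}{q+4}+\frac2{q+2}=\frac{q^2}{(q+2)(q+4)}>0.\qquad∎$$

**Lemma B.1.** *W.h.p.,* (B.1) *holds for all $\theta$ and both choices of $\mathcal A$.*

**Proof.** For $X_i\in\mathcal D_\theta$, write $e_i=\beta_i+\sum_{j\ne i}\ell_{ij}u_j$, where $\beta_i$ and $\ell_{ij}$ depend only on the regressors. Sums over $i$ in this paragraph run over these indices. By Lemma A.1, $\sum_{i,j}\ell_{ij}^2\prec1/V$. Condition on the regressors. For a matrix $A$ with zero diagonal, the Hanson–Wright inequality (Rudelson and Vershynin (2013)) gives $P(|u'Au|>t\|A\|_F)\le2e^{-ct}$ for $t\ge1$. Together with the normal tail bound, this yields
$$\sum_iu_i\beta_i\prec1+\Big(\sum_i\beta_i^2\Big)^{1/2},\qquad\sum_iu_i(e_i-\beta_i)\prec V^{-1/2},\qquad\sum_i(e_i-\beta_i)^2\prec V^{-1}.$$
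These bounds are uniform in $\theta$. Indeed, only $O(L)$ values of $V_*$ give a nonempty $\mathcal D_\theta$. For each of them the index set is fixed and the $\ell_{ij}$ are $n^C$-Lipschitz in $(H^{-1},\lambda)$, so a net of polynomial size suffices. Consequently
$$\sum_iu_ie_i\prec Q_\theta(\mathcal D_\theta)^{1/2}+V^{-1/2},$$
and w.h.p. $2|\sum_iu_ie_i|\le\frac12Q_\theta(\mathcal D_\theta)+n^{2\delta}/V$.

For the remaining indices, (A.1) shows that the sum of the $u_i^2$ is at most $n^{2\delta}/V$ w.h.p. Also $2|u_ie_i|\le e_i^2/2+2u_i^2$. Expanding the squares now gives (B.1). ∎
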